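# A CHARACTERIZATION OF STRONG MIXING FOR CAUSAL LINEAR PROCESSES WITH REGULAR NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal linear processes with square summable coefficients, transfer function $A$, and i.i.d. non-normal noise. When the noise has finite Fisher information and satisfies a Poincaré inequality, three properties are shown to be equivalent: α-mixing, ρ-mixing, and a factorization $A=pe^g$ with $p$ a polynomial and $g$ an analytic function of vanishing mean oscillation. When the noise has finite Fisher information and a finite fourth moment, β-mixing is equivalent to such a factorization with $g$ in the Dirichlet space. These are non-Gaussian counterparts of the Helson–Sarason and Ibragimov–Solev theorems. Unlike those theorems, they involve the phase of the filter as well as the spectral density. For minimum phase filters, the mixing coefficients are determined up to constant factors under the same assumptions. Both criteria fail for every noise with infinite Fisher information, and the first also fails for every noise without an exponential moment.

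*Key words and phrases:* α-mixing, absolute regularity, linear process, Fisher information, Poincaré inequality, Hankel operator, time series.

## 1. Introduction

The asymptotic theory of density estimation for time series has grown along two lines. One assumes a mixing condition, as in Robinson (1983). The other assumes a linear structure, as in Chanda (1983) and Hallin and Tran (1996). Lu (2001) placed both in a common framework, motivated by the facts that some linear processes are not mixing and that mixing is hard to verify. This paper takes up the question behind that division: exactly which linear processes are mixing?

DEFINITION 1. For a stationary sequence $\{X_t\}$, let $\mathcal F_{-\infty}^0=\sigma(X_t,t\le0)$ and $\mathcal F_k^\infty=\sigma(X_t,t\ge k)$. For $k\ge1$, put

$$\alpha(k)=\sup\{|P(B\cap B')-P(B)P(B')|:B\in\mathcal F_{-\infty}^0,\ B'\in\mathcal F_k^\infty\},$$

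$$\rho(k)=\sup\{|\mathrm{Corr}(U,V)|:U\in L^2(\mathcal F_{-\infty}^0),\ V\in L^2(\mathcal F_k^\infty)\}.$$

Let $\beta(k)$ be the total variation distance (the largest difference in the probability of an event) between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge k})$ and the product of its two marginals. The sequence is α-, ρ- or β-mixing if the corresponding coefficient tends to zero.

One has $4\alpha(k)\le\rho(k)$ and $2\alpha(k)\le\beta(k)$; see Bradley (2005). We study

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\qquad A(z)=\sum_{r=0}^\infty a_rz^r, \tag{1.1}$$

where the $a_r$ are real, $0<\sum a_r^2<\infty$, and the $Z_t$ are i.i.d. with $EZ_0=0$ and $EZ_0^2=1$. Thus $A$ belongs to the Hardy space $H^2$. Write $A=\theta O$ with $\theta$ inner, $O$ outer and $O(0)>0$. The filter has *minimum phase* if $\theta$ is constant.

For normal noise the answer is classical. Kolmogorov and Rozanov (1960) showed that α- and ρ-mixing coincide. Helson and Sarason (1967) and Sarason (1972) described the spectral densities for which they hold, and Ibragimov and Solev (1969) did the same for β-mixing.

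For other noise laws, the general results known to us are sufficient conditions. After the work of Chanda (1974), such conditions were obtained by Gorodetskii (1977), Withers (1981) and Pham and Tran (1985). They combine a smooth noise density with invertibility of the filter and fairly fast decay of the $a_r$. Mokkadem (1988) treated ARMA processes with absolutely continuous noise. In the negative direction, Andrews (1984) showed that an AR(1) process with Bernoulli noise need not be α-mixing.

Our criteria use two classes of filters. A tilde denotes the conjugate function on the unit circle $\mathbb T$.

DEFINITION 2. We write $A\in\mathcal A_\alpha$ if $A=pe^g$, where $p$ is a polynomial, $g=\sum g_nz^n\in H^2$, and $\operatorname{Re}g=\varphi+\tilde\psi$ on $\mathbb T$ for some real continuous $\varphi,\psi$. We write $A\in\mathcal A_\beta$ if $A=pe^g$ with $p$ a polynomial and $\sum n|g_n|^2<\infty$.

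*Remark 1.* (a) The first condition on $g$ says that $g$ has vanishing mean oscillation (cf. Peller (2003)). The second defines the Dirichlet space.

(b) $A\in\mathcal A_\alpha$ if and only if $\theta$ is a finite Blaschke product (possibly constant) and

$$|A|^2=|p_0|^2\exp(\varphi+\tilde\psi)\quad\text{on }\mathbb T, \tag{1.2}$$

with $\varphi,\psi$ real continuous and $p_0$ a polynomial whose zeros lie on $\mathbb T$. Likewise, $A\in\mathcal A_\beta$ if and only if $\theta$ is a finite Blaschke product and

$$|A|^2=|p_0|^2e^{\varphi},\qquad \varphi\text{ real},\quad\sum|n||\hat\varphi(n)|^2<\infty. \tag{1.3}$$

Indeed, $p_0e^g$ is outer, and the inner factor of a polynomial is a finite Blaschke product. Zeros off $\mathbb T$ add only a smooth term to $\log|p|$. Conversely, a finite Blaschke product is a polynomial times the exponential of a function analytic on the closed disc.

(c) Conditions (1.2) and (1.3) are the Gaussian criteria. The restriction on $\theta$ has no Gaussian counterpart, since the law of a Gaussian linear process does not depend on $\theta$.

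Section 2 states the main theorems for non-normal noise with finite Fisher information. There $\mathcal A_\alpha$ characterizes α-mixing under a Poincaré inequality, and $\mathcal A_\beta$ characterizes β-mixing under a fourth moment condition. Section 3 derives explicit consequences and compares them with earlier work. Section 4 examines how far the assumptions on the noise are necessary, and ends with a sufficient condition for ARCH noise. The theorems of Section 2 are proved in Section 5. We do not treat two-sided filters, and we do not obtain a complete criterion for α-mixing when the noise has heavy tails.

## 2. General results

For $v\in\ell^2=\ell^2(\mathbb Z)$, write $Z(v)=\sum_tv_tZ_t$. Let $e_t$ be the unit vectors, and define $x_t\in\ell^2$ by $X_t=Z(x_t)$. We use the closed subspaces

$$\mathcal N=\overline{\mathrm{span}}\{e_t:t\le0\},\quad \mathcal M=\overline{\mathrm{span}}\{x_t:t\le0\},\quad \mathcal L_k=\overline{\mathrm{span}}\{x_t:t\ge k\}.$$

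They represent the past of the noise, the past of the process, and its future. Always $\mathcal M\subset\mathcal N$, with equality exactly for minimum phase filters. With $\Pi$ denoting orthogonal projection, set

$$\gamma(k)=\|\Pi_{\mathcal N}\Pi_{\mathcal L_k}\|,\qquad \delta(k)=\|\Pi_{\mathcal N}\Pi_{\mathcal L_k}\|_{HS}, \tag{2.1}$$

the operator and Hilbert–Schmidt norms. These numbers depend on the filter alone.

The letters $c$ and $C$ stand for positive constants whose values may change from line to line. In Sections 2 and 5 they depend only on the law of $Z_0$.

ASSUMPTION 1. $EZ_0^4<\infty$.

ASSUMPTION 2. $Z_0$ has an absolutely continuous density $f$, and $J=\int_{\{f>0\}}(f')^2/f<\infty$.

ASSUMPTION 3. There is $R<\infty$ such that $\operatorname{Var}h(Z_0)\le R\,Eh'(Z_0)^2$ for every $C^1$ function $h$ with bounded derivative.

*Remark 2.* (i) Since $EZ_0^2=1$, we have $J\ge1$ and $R\ge1$. (ii) Assumption 3 is the Poincaré inequality. It implies $Ee^{\lambda|Z_0|}<\infty$ for some $\lambda>0$ (Borovkov and Utev (1984)), and hence Assumption 1. (iii) Assumption 3 holds if $f\ge c\min(F,1-F)$, where $F$ is the distribution function (Bobkov and Houdré (1997)). Thus all three assumptions hold, after standardization, for the logistic and Laplace laws, finite normal mixtures, and gamma laws with shape greater than 2.

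The first theorem corresponds to that of Helson and Sarason.

THEOREM 1. *Suppose that $Z_0$ is not normal and that Assumptions 2 and 3 hold. Then the following are equivalent:*

(a) *$\{X_t\}$ is α-mixing;*

(b) *$\{X_t\}$ is ρ-mixing;*

(c) *$A\in\mathcal A_\alpha$.*

*For non-normal noise, the implication from* (a) *to* (c) *holds under Assumption 1 alone.*

The second corresponds to that of Ibragimov and Solev.

THEOREM 2. *Suppose that $Z_0$ is not normal and that Assumptions 1 and 2 hold. Then $\{X_t\}$ is β-mixing if and only if $A\in\mathcal A_\beta$. The "if" part does not need Assumption 1, and the "only if" part does not need Assumption 2.*

The third gives the rates. Here normal noise is allowed.

THEOREM 3. (i) *Under Assumptions 2 and 3, $\rho(k)\le(RJ)^{1/2}\gamma(k)$.*

(ii) *Under Assumption 2, $\beta(k)\le(2J)^{1/2}\delta(k)$.*

(iii) *If the filter has minimum phase and Assumption 1 holds, then*

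$$\rho(k)\ge\gamma(k),\qquad \alpha(k)\ge c\,\gamma(k),\qquad \beta(k)\ge c\min\{1,\delta(k)\}.$$

For minimum phase filters under Assumptions 2 and 3, therefore, $\alpha(k)\asymp\rho(k)\asymp\gamma(k)$, with constants independent of the filter. For normal noise $R=J=1$, and we recover the identity $\rho(k)=\gamma(k)$ of Kolmogorov and Rozanov (1960).

*Remark 3.* The proofs draw on several earlier ideas.

(i) Johnson and Barron (2004) combined Fisher information with the Poincaré constant in the central limit theorem. Klartag and Ordentlich (2025) related Poincaré constants to maximal correlation under added Gaussian noise, which is close to Lemma 5 and to (4.2) below.

(ii) Viewing the effect of the past as a translation of the future noise goes back to Gorodetskii (1977) and Pham and Tran (1985). We measure the translation in $\ell^2$, as Shepp (1965) did.

(iii) The phase of a non-Gaussian linear process is known to be identifiable (Lii and Rosenblatt (1982)). Its effect on mixing is related to the theorem of Kagan, Linnik and Rao (1965), by which the residuals of a non-normal sample help to predict its mean. In our setting $\theta$ removes certain linear forms of the past noise from $\mathcal M$, but nonlinear functions of the observed past remain correlated with them.

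## 3. Specific results and their relation to earlier work

### 3.1 *Case* I: *spectral densities bounded away from zero*

Let $\mathbf H_k=(a_{k+i+j})_{i,j\ge0}$. Then

$$\|\mathbf H_k\|\le\sum_{r\ge k}|a_r|,\qquad \|\mathbf H_k\|_{HS}^2=\sum_{r\ge k}(r-k+1)a_r^2 .$$

LEMMA 1. *If $|A|\ge m>0$ a.e. on $\mathbb T$, then $\gamma(k)\le\|\mathbf H_k\|/m$ and $\delta(k)\le\|\mathbf H_k\|_{HS}/m$. If $|A|\le M$ a.e., then $\gamma(k)\ge\|\mathbf H_k\|/M$ and $\delta(k)\ge\|\mathbf H_k\|_{HS}/M$.*

PROOF. For finitely supported $y=(y_j)_{j\ge0}$, put $Ty=\sum_jy_jx_{k+j}$. The range of $T$ is dense in $\mathcal L_k$, and $\Pi_{\mathcal N}T$ has matrix $\mathbf H_k$. By Parseval's identity, the two hypotheses give $\|Ty\|\ge m\|y\|$ and $\|Ty\|\le M\|y\|$, respectively. ∎

COROLLARY 1. *Let Assumption 2 hold, and let $|A|\ge m>0$ a.e. on $\mathbb T$. Then*

$$\beta(k)\le m^{-1}\Big\{2J\sum_{r\ge k}(r-k+1)a_r^2\Big\}^{1/2}. \tag{3.1}$$

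*If Assumption 3 also holds, then*

$$\rho(k)\le m^{-1}(RJ)^{1/2}\sum_{r\ge k}|a_r|. \tag{3.2}$$

*Suppose further that $A$ is bounded and $Z_0$ is not normal. Under Assumptions 1 and 2, β-mixing is equivalent to $\sum ra_r^2<\infty$. Under Assumptions 2 and 3, α-mixing is equivalent to compactness of $\mathbf H_0$.*

PROOF. Combine Lemma 1 with Theorems 1–3 and Lemma 4 of Section 5. Since $\mathbf H_k$ is $\mathbf H_0$ without its first $k$ rows, $\|\mathbf H_k\|\to0$ exactly when $\mathbf H_0$ is compact. ∎

COROLLARY 2. *Let Assumptions 1 and 2 hold. Suppose that $cr^{-\tau}\le a_r\le Cr^{-\tau}$ for large $r$, where $\tau>1$, and that $A$ has no zero in the closed unit disc. Then*

$$\alpha(k)\asymp\beta(k)\asymp k^{1-\tau}.$$

PROOF. The upper bounds follow from (3.1). Testing $\mathbf H_k$ on the indicator of $\{0,\dots,k-1\}$ gives $\|\mathbf H_k\|\ge ck^{1-\tau}$ for large $k$. The filter has minimum phase, so Lemma 1 and Theorem 3(iii) give the lower bounds. ∎

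*Remark 4.* For the coefficients of Corollary 2, the conditions of Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) need at least $\tau>3/2$. They do allow noise that is less regular than ours. Under Assumptions 2 and 3, (3.2) shows that absolute summability and a positive spectral density already give ρ-mixing. No rate of decay and no causal inverse is needed.

In the setting of Corollary 2, the condition $k\sum_{j\ge k}\alpha(j)\to0$ used by Robinson (1983) and Lu (2001) holds exactly when $\tau>3$.

### 3.2 *Case* II: *failure of mixing with smooth noise*

The example of Andrews (1984) relies on discrete noise. In the following examples the filter is responsible.

COROLLARY 3. *Let Assumption 1 hold.*

(i) *Let $A$ be inner but not a finite Blaschke product, for instance $A(z)=\exp\{-(1+z)/(1-z)\}$. Then the $X_t$ are uncorrelated, and $\{X_t\}$ is α-mixing if and only if $Z_0$ is normal.*

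(ii) *If $A(z)=(1-z)^d$ with $d>-1/2$ not an integer, then $\{X_t\}$ is not α-mixing.*

PROOF. In (i), $|A|=1$ a.e. on $\mathbb T$, so the $X_t$ are uncorrelated. For normal noise they are independent. Otherwise Theorem 1 applies.

In (ii), the filter has minimum phase. For continuous $\varphi,\psi$, all real powers of $\exp(\varphi+\tilde\psi)$ are integrable, by Zygmund's theorem on conjugate functions. Hence (1.2) fails. By Lemma 4 and Theorem 3(iii), $\alpha(k)$ does not tend to zero. ∎

*Remark 5.* Part (i) shows that, for non-normal noise, no condition on the spectral density alone can characterize α-mixing. The normal case of (ii) is known (cf. Gorodetskii (1977)). For large $d$, the filters in (ii) satisfy the decay condition of Hallin and Tran (1996), so their class contains non-mixing processes however smooth the noise is.

## 4. Conditions on the noise

Theorems 1 and 2 cannot hold for all noise laws. In the next theorem, only $EZ_0=0$ and $EZ_0^2=1$ are assumed, and $G$ is a standard normal variable independent of $Z_0$.

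THEOREM 4. (i) *If Assumption 2 fails, there is a minimum phase filter $A\in\mathcal A_\beta$ with $\sum|a_r|<\infty$ for which $\{X_t\}$ is not α-mixing.*

(ii) *Suppose that there is no $\sigma>0$ for which $Z_0+\sigma G$ satisfies a Poincaré inequality. This is the case if $Ee^{\lambda|Z_0|}=\infty$ for all $\lambda>0$. Then there is a filter $A\in\mathcal A_\alpha$, continuous and without zeros on the closed disc, for which $\{X_t\}$ is not α-mixing.*

PROOF. We work in a Banach space of power series with real coefficients. For (i) its norm is $\sum|a_r|+(\sum ra_r^2)^{1/2}$. For (ii) it is the disc algebra with the supremum norm. In both spaces, polynomials are dense, multiplication by a polynomial is bounded, and the norm dominates the supremum norm.

Let $\mathcal U=\{A:\|A-1\|<1/2\}$. Each $A\in\mathcal U$ has minimum phase. By Lemmas 1 and 4, it belongs to $\mathcal A_\beta$ in case (i) and to $\mathcal A_\alpha$ in case (ii). For the latter, note that $\|\mathbf H_k\|\le\|A-p\|_\infty$ for each polynomial $p$ of degree less than $k$.

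The α-coefficient of two random vectors is the supremum of the covariances of continuous $[0,1]$-valued functions of them. It is therefore lower semicontinuous under convergence in law. Hence

$$\mathcal U_k=\{A\in\mathcal U:\alpha(k)>1/12\}$$

is open. By Baire's theorem, it suffices to show that each $\mathcal U_k$ is dense in $\mathcal U$. The constant $1/12$ is chosen because a centred normal pair $(U,V)$ with correlation $r>1/2$ satisfies

$$P(U>0,V>0)-\tfrac14=\frac{\arcsin r}{2\pi}>\frac1{12}.$$

Fix $k$, a polynomial $A_0\in\mathcal U$, and a small $\epsilon>0$. We shall find a polynomial $q$ with $\|q\|\le3\epsilon$ such that $A=A_0(1+q)\in\mathcal U_k$. For small $\epsilon$, any such $A$ lies in $\mathcal U$, so the $Z_t$, $t\le0$, are $\mathcal F_{-\infty}^0$-measurable.

Put $Y_t=Z_t+\sum_lq_lZ_{t-l}$. If $1/A_0=\sum b_iz^i$, then $Y_t=\sum_ib_iX_{t-i}$. The variable $\hat Y_t=\sum_{i\le t-k}b_iX_{t-i}$ is $\mathcal F_k^\infty$-measurable, and

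$$\|Y_t-\hat Y_t\|_2\le C\lambda^{t-k}, \tag{4.1}$$

where $C$ and $\lambda<1$ depend only on $A_0$.

*Case* (i). There is $h\in C_c^\infty$ with $Eh(Z_0)^2\le1$ and $M=Eh'(Z_0)\ge1/\epsilon$. Otherwise the Riesz representation theorem would give $Eh'(Z_0)=Eh(Z_0)\ell(Z_0)$ for all $h\in C_c^\infty$, with $E\ell(Z_0)^2<\infty$. The law $\mu$ of $Z_0$ would then have distributional derivative $-\ell\mu$, which implies Assumption 2 (cf. Huber (1981), Chapter 4).

Take $q=(\epsilon/n)\sum_{l=2n}^{3n-1}z^l$, so that $\|q\|\le3\epsilon$. For $t\le2n$, the variable $D_t=Y_t-Z_t$ depends only on $(Z_s)_{s\le0}$, and $ED_t^2=\epsilon^2/n$. With sums over $n<t\le2n$, set

$$U_n=n^{-1/2}\sum D_t,\qquad V_n=n^{-1/2}\sum\{h(\hat Y_t)-Eh(Z_0)\}.$$

By (4.1) and Taylor's formula,

$$V_n=n^{-1/2}\sum\{h(Z_t)-Eh(Z_0)\}+MU_n+o_P(1).$$

Indeed, the second order terms are $O(n^{-1/2})$ in $L^1$, and $n^{-1/2}\sum\{h'(Z_t)-M\}D_t$ has mean zero and variance $O(1/n)$.

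The first sum in the last display is independent of $U_n$, and $\operatorname{Var}U_n\to2\epsilon^2/3$. By Lindeberg's theorem, $(U_n,V_n)$ converges to a normal pair with correlation at least $(2/5)^{1/2}>1/2$. Thus $A\in\mathcal U_k$ for large $n$.

*Case* (ii). Let $S=Z_0+G/\epsilon$, and let $\rho_0$ be the maximal correlation of $Z_0$ and $S$. Conditioning on $Z_0$ and using the Gaussian Poincaré inequality gives

$$\operatorname{Var}h(S)\le\epsilon^{-2}Eh'(S)^2+\rho_0^2\operatorname{Var}h(S). \tag{4.2}$$

The hypothesis therefore forces $\rho_0=1$. Choose bounded continuous $h_1,h_2$ with $\mathrm{Corr}(h_1(Z_0),h_2(S))>1/2$.

Let $\{Z'_t\}$ be an independent copy of $\{Z_t\}$. For a bounded analytic function $p=\sum p_lz^l$ with real coefficients, define

$$W_t=Z'_t+\sum_lp_lZ_{t-l},\qquad T_t=\epsilon^{-2}\sum_lp_lW_{t+l}.$$

First take $p=\epsilon b^n$, where $b(z)=(2z-1)/(2-z)$. Since $|p|=\epsilon$ on $\mathbb T$,

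$$T_0=Z_0+\epsilon^{-2}\sum_lp_lZ'_l,\qquad \sum_l p_l^2=\epsilon^2.$$

The second derivative of $\arg b(e^{ix})$ has two zeros in a period. Van der Corput's lemma, applied away from them, gives $\sup_l|p_l|\to0$ as $n\to\infty$. Hence $(Z_0,T_0)$ converges in law to $(Z_0,S)$. Taking $n$ large and passing to a Fejér mean, we obtain a polynomial $p$, of degree $d$ say, with

$$\|p\|_\infty\le\epsilon,\qquad \mathrm{Corr}(h_1(Z_0),h_2(T_0))>1/2.$$

The pairs $(Z_t,T_t)$ with $t=-i(2d+1)$, $i\ge1$, are i.i.d. Apply the bivariate central limit theorem to $(h_1(Z_t),h_2(T_t))$ along these times. It yields a finite interval $I$ of nonpositive integers such that the α-coefficient of $(Z_t)_{t\in I}$ and $(W_t)_{t\in I}$ exceeds $1/12$.

Now take $q=z^Np$. For large $N$, the pair $((Z_t)_{t\in I},(Y_{N+t})_{t\in I})$ has the same law as $((Z_t)_{t\in I},(W_t)_{t\in I})$. By (4.1) and lower semicontinuity, $A\in\mathcal U_k$ for large $N$.

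Finally, the assertion about exponential moments follows from Remark 2(ii) and Jensen's inequality. ∎

COROLLARY 4. *Let $Z_0$ be non-normal and satisfy Assumption 1.*

(i) *The equivalence in Theorem 2 holds for all filters if and only if Assumption 2 holds.*

(ii) *Suppose that $Z_0$ has a positive $C^1$ density $f$, and that $f'/f$ has finite or infinite limits at $\pm\infty$. Then the equivalences in Theorem 1 hold for all filters if and only if Assumptions 2 and 3 hold.*

PROOF. Sufficiency is given by Theorems 1 and 2. Lemma 4 shows that $\mathcal A_\beta\subset\mathcal A_\alpha$, so Theorem 4(i) makes Assumption 2 necessary in both parts. In (ii), if one limit is zero, then $Z_0$ has no exponential moment and Theorem 4(ii) applies. If neither is zero, then $f\ge c\min(F,1-F)$, and Assumption 3 holds. ∎

We end with the noise used in the closing example of Lu (2001). Let $\{Z_t\}$ now be the stationary ARCH sequence

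$$Z_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega_0+\omega_1Z_{t-1}^2+\dots+\omega_jZ_{t-j}^2, \tag{4.3}$$

scaled to have unit variance. Here the $\varepsilon_t$ are i.i.d. standard normal, $\omega_0>0$, $\omega_i\ge0$ and $\sum_{i\ge1}\omega_i<1$. Its β-mixing coefficients $\beta_Z(k)$ decay geometrically (Francq and Zakoïan (2010), Chapter 3). Autoregressions of finite order with such errors can be handled as Markov chains (Meitz and Saikkonen (2008)). The next result allows filters of infinite order.

COROLLARY 5. *For the process* (1.1) *with noise* (4.3),

$$\beta(2k)\le\beta_Z(k)+C\delta(k).$$

*In particular, $\{X_t\}$ is β-mixing whenever $A\in\mathcal A_\beta$.*

PROOF. We may assume $\delta(k)^2\le1/2$. The representation (5.4) below uses only the orthonormality of the $Z_t$. Shifted by $k$, it shows that $(X_t)_{t\ge2k}$ is a function of $(Z_s+D_s)_{s>k}$, where $D$ is determined by $(Z_s)_{s\le k}$ and $E\|D\|^2\le2\delta(k)^2$.

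Condition on $(Z_s)_{s\le k}$, and set $D_s=0$ for $s\le k$. After the same history, the translated and untranslated sequences have one-step laws $N(D_t,\bar\sigma^2)$ and $N(0,\sigma^2)$, where

$$\sigma^2,\bar\sigma^2\ge\omega_0,\qquad (\sigma-\bar\sigma)^2\le\sum_{i\ge1}\omega_iD_{t-i}^2 .$$

The Kullback–Leibler divergence of the first law from the second is at most

$$\frac{D_t^2}{2\sigma^2}+\frac12\Big(\frac{\bar\sigma}\sigma-\frac\sigma{\bar\sigma}\Big)^2\le\frac{D_t^2+4(\sigma-\bar\sigma)^2}{2\omega_0}.$$

By the chain rule and Pinsker's inequality, the two conditional laws are within $C\|D\|$ in total variation. Removing $D$ therefore changes the joint law of $(Z_s)_{s\le0}$ and $(Z_s+D_s)_{s>k}$ by at most $C\delta(k)$. The same bound holds for the product of the marginals, and the result follows. ∎

## 5. Proofs of the general results

### 5.1 *Basic lemmas*

The first two lemmas record known facts.

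LEMMA 2. (i) *If $U$ is $\mathcal F_{-\infty}^0$-measurable and $V$ is $\mathcal F_k^\infty$-measurable, then*

$$|\operatorname{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le C\alpha(k)^{1/4}\|U\|_2\|V\|_4.$$

(ii) *If $\Delta$ and $\Delta_s$, $s\in\mathbb Z$, are square integrable functions of $\{Z_t\}$, and $\Delta_s$ does not depend on $Z_s$, then $\operatorname{Var}\Delta\le\sum_sE(\Delta-\Delta_s)^2$.*

(iii) *Under Assumption 3, $\operatorname{Var}h(Z_1,\dots,Z_n)\le R\,E\|\nabla h(Z_1,\dots,Z_n)\|^2$ for all $n$ and all $C^1$ functions $h$ with bounded gradient.*

(iv) *Under Assumption 1, $\|Z(v)\|_4\le C\|v\|$. If $w_1,\dots,w_n$ are orthonormal, then $\operatorname{Var}\sum_iZ(v_i)Z(w_i)\le C\sum_i\|v_i\|^2$.*

PROOF. For (i), see the Appendix of Hall and Heyde (1980). Part (ii) is the Efron–Stein inequality, and (iii) follows from it; see Boucheron *et al.* (2013), Chapter 3. Martingale convergence allows countably many variables. Part (iv) follows by expansion, because the matrix of the quadratic form has squared Hilbert–Schmidt norm $\sum\|v_i\|^2$. ∎

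LEMMA 3. (i) *$\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|\to0$ if and only if* (1.2) *holds.*

(ii) *$\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|_{HS}<\infty$ for some $k$ if and only if* (1.3) *holds.*

(iii) *For $u\in L^\infty(\mathbb T)$, the norm of $(\hat u(k+i+j))_{i,j\ge0}$ equals the infimum of $\|u_1\|_\infty$ over all $u_1$ with $\hat u_1(n)=\hat u(n)$ for $n\ge k$.*

(iv) *$H^\infty+C(\mathbb T)$ is a closed subalgebra of $L^\infty(\mathbb T)$. For each $u$ in it, the operator $h\mapsto(I-\Pi_{H^2})(uh)$ is compact on $H^2$.*

PROOF. Part (i) is due to Helson and Sarason (1967) and Sarason (1972). Part (ii) is due to Ibragimov and Solev (1969); see also Ibragimov and Rozanov (1978), Chapter IV. Part (iii) is Nehari's theorem, and (iv) combines theorems of Sarason and Hartman. All are presented in Peller (2003). ∎

### 5.2 *Technical lemmas*

After complexification, identify $\ell^2$ with $L^2(\mathbb T)$ by $e_t\mapsto z^{-t}$. Then $x_t=z^{-t}A$ and $\mathcal N=H^2$. Beurling's theorem gives $\mathcal M=\theta H^2$. It also shows that $\{uz^{-j}:j\ge k\}$ is an orthonormal basis of $\mathcal L_k$, where

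$$u=A/\bar O=\theta O/\bar O.$$

In particular, $\Pi_{\mathcal L_k}\to0$ strongly, and

$$\gamma(k)=\|(\hat u(k+i+j))_{i,j\ge0}\|,\qquad \delta(k)^2=\sum_{n\ge k}(n-k+1)|\hat u(n)|^2. \tag{5.1}$$

The space $\mathcal K=\mathcal N\ominus\mathcal M$ has finite dimension exactly when $\theta$ is a finite Blaschke product.

LEMMA 4. *$\gamma(k)\to0$ if and only if $A\in\mathcal A_\alpha$. Also, $\delta(k)\to0$ if and only if $A\in\mathcal A_\beta$.*

PROOF. We use Remark 1(b). If $A\in\mathcal A_\alpha$, then

$$\gamma(k)\le\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|+\|\Pi_{\mathcal L_k}\Pi_{\mathcal K}\|\to0,$$

by Lemma 3(i) and the finite dimension of $\mathcal K$.

Conversely, let $\gamma(k)\to0$. Since $\mathcal M\subset\mathcal N$, Lemma 3(i) gives (1.2). Computing the outer function from its modulus, we find a unimodular constant $c_0$ such that

$$O/\bar O=c_0z^{\deg p_0}e^{i\tilde\varphi-i\psi}=c_0z^{\deg p_0}\,e^{\varphi+i\tilde\varphi}\,e^{-\varphi-i\psi}.$$

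Here $e^{\varphi+i\tilde\varphi}\in H^\infty$ and the other factors are continuous. Hence $O/\bar O\in H^\infty+C(\mathbb T)$.

By (5.1) and Lemma 3(iii), the distance from $\bar u$ to $z^{1-k}H^\infty$ is $\gamma(k)$. Thus $\bar u\in H^\infty+C(\mathbb T)$, and so is the product $\bar\theta=\bar u\,O/\bar O$. By Lemma 3(iv), the operator $h\mapsto(I-\Pi_{H^2})(\bar\theta h)$ is compact. It is an isometry on $\mathcal K$, so $\dim\mathcal K<\infty$. Therefore $A\in\mathcal A_\alpha$.

For the second assertion, note that

$$\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|_{HS}^2\le\delta(k)^2\le\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|_{HS}^2+\dim\mathcal K.$$

If $A\in\mathcal A_\beta$, Lemma 3(ii) makes $\delta(k)$ finite for some $k$, and then $\delta(k)\to0$ by (5.1). If $\delta(k)\to0$, Lemma 3(ii) gives (1.3). Moreover $\gamma(k)\le\delta(k)\to0$, so $\dim\mathcal K<\infty$ by the first part. ∎

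The next two lemmas give the upper bounds. Write $\mathcal Z=\sigma(Z_t,t\le0)$, which contains $\mathcal F_{-\infty}^0$.

LEMMA 5. *Under Assumptions 2 and 3, every $V\in L^2(\mathcal F_k^\infty)$ satisfies*

$$\operatorname{Var}E(V\mid\mathcal Z)\le RJ\gamma(k)^2\operatorname{Var}V.$$

PROOF. By density, it suffices to take $V=\Phi(X_k,\dots,X_{k+n})$ with $\Phi\in C_c^\infty$ and $\operatorname{Var}V=1$. Split $(X_k,\dots,X_{k+n})=\xi+\zeta$, where $\xi$ collects the terms in $Z_t$, $t\le0$. Then $E(V\mid\mathcal Z)=\Psi(\xi)$, where $\Psi(y)=E\Phi(y+\zeta)$.

Consider the conditional mean of the gradient of $V$ with respect to the noise,

$$w=\sum_{j=0}^n\partial_j\Psi(\xi)\,x_{k+j}.$$

This random vector lies in $\mathcal L_k$. With $\gamma=\gamma(k)$, we have $\|\Pi_{\mathcal N}w\|\le\gamma\|w\|$, that is,

$$(1-\gamma^2)\sum_{t\le0}w_t^2\le\gamma^2\sum_{t\ge1}w_t^2. \tag{5.2}$$

For $t\le0$, $w_t$ is the derivative of $\Psi(\xi)$ with respect to $Z_t$. Apply Lemma 2(iii) to truncations of the series $\xi$. As $\Psi$ and $\nabla\Psi$ are bounded and continuous, passage to the limit gives

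$$s:=\operatorname{Var}\Psi(\xi)\le R\,E\sum_{t\le0}w_t^2. \tag{5.3}$$

For $t\ge1$, integration by parts gives

$$w_t=E(\partial V/\partial Z_t\mid\mathcal Z)=E(V\ell(Z_t)\mid\mathcal Z),\qquad \ell=-f'/f.$$

Given $\mathcal Z$, the variables $\ell(Z_t)$, $t\ge1$, are independent with mean zero and variance $J$. Bessel's inequality yields $\sum_{t\ge1}w_t^2\le J\operatorname{Var}(V\mid\mathcal Z)$, and the right side has expectation $J(1-s)$.

Together with (5.2) and (5.3), this gives $(1-\gamma^2)s\le RJ\gamma^2(1-s)$. Since $RJ\ge1$,

$$s\le\gamma^2s+RJ\gamma^2(1-s)\le RJ\gamma^2.\qquad∎$$

LEMMA 6. *Under Assumption 2, $\beta(k)\le(2J)^{1/2}\delta(k)$.*

PROOF. Since $J\ge1$, we may assume $\delta(k)^2\le1/2$. Then $\|w-\Pi_{\mathcal N}w\|^2\ge\|w\|^2/2$ for $w\in\mathcal L_k$. Define $L:\mathcal N^\perp\to\mathcal N$ by

$$L(w-\Pi_{\mathcal N}w)=\Pi_{\mathcal N}w,\qquad w\in\mathcal L_k,$$

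and let $L$ vanish on the orthogonal complement of these vectors. Then $\|L\|_{HS}^2\le2\delta(k)^2$.

The series $D=\sum_{s\le0}Z_sL^*e_s$ converges in mean square in $\mathcal N^\perp$. Its sum is $\mathcal Z$-measurable, and $E\|D\|^2\le2\delta(k)^2$. For $t\ge k$ we have $Z(\Pi_{\mathcal N}x_t)=\langle D,x_t-\Pi_{\mathcal N}x_t\rangle$, so

$$X_t=\sum_{s=1}^ta_{t-s}(Z_s+D_s),\qquad t\ge k. \tag{5.4}$$

For a fixed square summable sequence $y$, let $\nu_y$ be the law of $(Z_s+y_s)_{s\ge1}$. Assumption 2 gives $\|(\sqrt f)'\|_2^2=J/4$, whence

$$\int\big(\sqrt{f(x-b)}-\sqrt{f(x)}\big)^2dx\le Jb^2/4 .$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. Hence $\|\nu_y-\nu_{y'}\|_{TV}\le\frac12J^{1/2}\|y-y'\|$. If $D'$ is an independent copy of $D$, then (5.4) and convexity give

$$\beta(k)\le E\|\nu_D-\nu_{D'}\|_{TV}\le\tfrac12J^{1/2}\big(2E\|D\|^2\big)^{1/2}\le J^{1/2}\delta(k).\qquad∎$$

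We turn to necessity. If $Z_0$ is not normal, there is $h_0\in C_c^\infty$ with

$$\kappa=E\{Z_0h_0(Z_0)-h_0'(Z_0)\}\ne0.$$

This is Stein's (1972) characterization: otherwise the law $\mu$ of $Z_0$ would solve $\mu'+x\mu=0$ in the sense of distributions. Put $h(x)=h_0(x)-xEh_0'(Z_0)$. Then $h'$ and $h''$ are bounded, and

$$Eh'(Z_0)=0,\qquad EZ_0h(Z_0)=\kappa\ne0. \tag{5.5}$$

Let $Q=I-\Pi_{\mathcal M}$, with matrix $(Q_{ts})$. The variable

$$\hat Z_t=Z(\Pi_{\mathcal M}e_t)=Z_t-\sum_sQ_{ts}Z_s$$

is $\mathcal F_{-\infty}^0$-measurable. Since $Q$ is an orthogonal projection,

$$E(\hat Z_t-Z_t)^2=\sum_sQ_{ts}^2=Q_{tt}\le1.$$

The following estimate is the main step. It shows that weighted sums of $h(Z_t)$ can be recovered from the observed past.

LEMMA 7. *Let Assumption 1 hold, and let $h$ be as above. For every finitely supported $v$,*

$$\operatorname{Var}\sum_tv_t\{h(\hat Z_t)-h(Z_t)\}\le C\sum_tv_t^2Q_{tt}.$$

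PROOF. Call the sum on the left $\Delta$, and put

$$\eta^2=\sum_tv_t^2Q_{tt},\qquad m_s=\sum_t|v_t|Q_{ts}^2.$$

By the Cauchy–Schwarz inequality,

$$\sum_sm_s^2\le\sum_s\Big(\sum_tQ_{ts}^2\Big)\Big(\sum_tv_t^2Q_{ts}^2\Big)\le\eta^2. \tag{5.6}$$

A superscript $[s]$ will mean that $Z_s$ has been replaced by zero. For $t\ne s$ we have $\hat Z_t=\hat Z_t^{[s]}-Q_{ts}Z_s$. Set

$$B_s=\sum_{t\ne s}Q_{ts}v_th'(\hat Z_t^{[s]}),$$

which is independent of $Z_s$. By Taylor's formula, the terms with $t\ne s$ contribute $-Z_sB_s$ to $\Delta-\Delta^{[s]}$, with an error at most $Cm_sZ_s^2$. The term with $t=s$ has second moment at most $Cv_s^2Q_{ss}$ in both $\Delta$ and $\Delta^{[s]}$, because $h$ is Lipschitz. Lemma 2(ii), Assumption 1 and (5.6) now give

$$\operatorname{Var}\Delta\le C\Big(\sum_sEB_s^2+\eta^2\Big). \tag{5.7}$$

Define a random vector $y$ by $y_t=v_th'(\hat Z_t)$. Then

$$|B_s-(Qy)_s|\le C(m_s|Z_s|+|v_s|Q_{ss}),$$

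so $\sum_sEB_s^2\le2E\|Qy\|^2+C\eta^2$.

Finally, let $y^0_t=v_th'(Z_t)$. By (5.5), these variables are independent and centred. Therefore

$$E\|Qy^0\|^2=\eta^2Eh'(Z_0)^2,\qquad E\|y-y^0\|^2\le\|h''\|_\infty^2\,\eta^2.$$

Thus $E\|Qy\|^2\le C\eta^2$, and (5.7) completes the proof. ∎

LEMMA 8. *Let $Z_0$ be non-normal and satisfy Assumption 1, and write $\theta=\sum\theta_jz^j$. Then, for $k\ge1$ and $m\ge0$,*

$$\gamma(k+m)\le C\Big\{\alpha(k)^{1/4}+\Big(\sum_{j>m}\theta_j^2\Big)^{1/2}\Big\}.$$

PROOF. Put $\eta_m^2=\sum_{j>m}\theta_j^2$. The projection onto $\theta H^2$ is $\theta\,\Pi_{H^2}\bar\theta$. Hence, for $t\le-m$,

$$Q_{tt}=\|(I-\Pi_{H^2})(\bar\theta z^{-t})\|^2\le\eta_m^2.$$

Let $v$ be a finitely supported unit vector carried by $\{t\le-m\}$, and let $w$ be a unit vector in $\mathcal L_k$. The variable $U=\sum_tv_th(\hat Z_t)$ is $\mathcal F_{-\infty}^0$-measurable. By (5.5),

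$$\operatorname{Cov}\Big(\sum_tv_th(Z_t),Z(w)\Big)=\kappa\langle v,w\rangle.$$

Lemma 7 therefore gives

$$\operatorname{Var}U\le C,\qquad |\operatorname{Cov}(U,Z(w))-\kappa\langle v,w\rangle|\le C\eta_m.$$

On the other hand, Lemma 2(i) and (iv), applied to $U-EU$ and $Z(w)$, give $|\operatorname{Cov}(U,Z(w))|\le C\alpha(k)^{1/4}$. By translation invariance, the supremum of $|\langle v,w\rangle|$ over all such $v,w$ is $\gamma(k+m)$. ∎

LEMMA 9. *Let Assumption 1 hold, and put $d_k=\|\Pi_{\mathcal M}\Pi_{\mathcal L_k}\|_{HS}$. Then $\beta(k)\ge c\min(1,d_k^2)$. If the filter has minimum phase, then $\beta(k)\ge c\min(1,\delta(k))$ and $\alpha(k)\ge c\gamma(k)$.*

PROOF. Obtain $\{Z'_t\}$ from $\{Z_t\}$ by replacing $(Z_t)_{t\le0}$ with an independent copy. Then $Z'$ has the law of $Z$ and is independent of $\mathcal Z$.

Take orthonormal $w_1,\dots,w_n$ in $\mathcal L_k$. Put $v_i=\Pi_{\mathcal M}w_i$ and $d^2=\sum\|v_i\|^2$, and assume $d>0$. Define

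$$T=\sum_iZ(v_i)Z(w_i),\qquad T'=\sum_iZ(v_i)Z'(w_i).$$

These are the same function of past and future, evaluated under the joint law and under the product law. We have $ET=d^2$, $ET'=0$ and $\|T'\|_2=d$. Lemma 2(iv) gives $\|T\|_2\le C(d+d^2)$.

Since $|\sin x-\sin y-(x-y)|\le|x-y|(|x|+|y|)$, we obtain, for every $\lambda>0$,

$$2\beta(k)\ge E\sin\lambda T-E\sin\lambda T'\ge\lambda d^2-C\lambda^2(d+d^2)\|T-T'\|_2.$$

Optimizing over $\lambda$ gives

$$\beta(k)\ge\frac{c\,d^4}{(d+d^2)\|T-T'\|_2}. \tag{5.8}$$

In general $\|T-T'\|_2\le C(d+d^2)$, so $\beta(k)\ge cd^2/(1+d)^2$. In the minimum phase case $v_i=\Pi_{\mathcal N}w_i$, and

$$T-T'=\sum_iZ(v_i)\{Z(v_i)-Z'(v_i)\}.$$

Then $\|T-T'\|_2\le Cd^2$, and (5.8) gives $\beta(k)\ge cd/(1+d)$. The supremum of $d$ over orthonormal families is $d_k$, which equals $\delta(k)$ in the minimum phase case. This proves both bounds on $\beta(k)$.

For the last assertion, let the filter have minimum phase. Take a unit vector $w\in\mathcal L_k$ with $s=\|\Pi_{\mathcal N}w\|>0$. Put $U=Z(\Pi_{\mathcal N}w)/s$ and $V=Z(w)$, and define $U',V'$ in the same way from $Z'$. Then $U$ is $\mathcal F_{-\infty}^0$-measurable, $V'$ is independent of $U$, and $V-V'=s(U-U')$.

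Use the inequality $|\sin x-\sin y-(x-y)|\le|x-y|(x^2+y^2)$, together with the fourth moment bound in Lemma 2(iv). This gives

$$\operatorname{Cov}(\sin\lambda U,\sin\lambda V)=E\{\sin\lambda U\,(\sin\lambda V-\sin\lambda V')\}\ge\lambda^2s-C\lambda^4s.$$

The left side is at most $4\alpha(k)$. Fix $\lambda$ small and take the supremum over $w$. ∎

### 5.3 *Proofs of Theorems* 1–3

PROOF OF THEOREM 3. Part (i) follows from Lemma 5, because $\mathcal F_{-\infty}^0\subset\mathcal Z$. Part (ii) is Lemma 6. In (iii), $\mathcal M=\mathcal N$, so linear functions of the past and the future already give $\rho(k)\ge\gamma(k)$. The other two bounds are in Lemma 9. ∎

PROOF OF THEOREM 1. If (c) holds, then $\gamma(k)\to0$ by Lemma 4, and Theorem 3(i) gives (b). Clearly (b) implies (a).

Suppose that (a) and Assumption 1 hold. Taking $m=k$ in Lemma 8 gives $\gamma(2k)\to0$. As $\gamma$ is nonincreasing, Lemma 4 gives (c). ∎

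PROOF OF THEOREM 2. If $A\in\mathcal A_\beta$, then $\beta(k)\to0$ by Lemmas 4 and 6.

Conversely, suppose that $\beta(k)\to0$. The process is then α-mixing, so $\theta$ is a finite Blaschke product by the last assertion of Theorem 1. Lemma 9 shows that $d_k<\infty$ for large $k$, and Lemma 3(ii) gives (1.3). By Remark 1(b), $A\in\mathcal A_\beta$. ∎

## REFERENCES

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes, *J. Appl. Probab.*, **21**, 930–934.

Bobkov, S. G. and Houdré, C. (1997). Isoperimetric constants for product probability measures, *Ann. Probab.*, **25**, 184–205.

Borovkov, A. A. and Utev, S. A. (1984). On an inequality and a related characterization of the normal distribution, *Theory Probab. Appl.*, **28**, 219–228.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.*, **2**, 107–144.

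Chanda, K. C. (1974). Strong mixing properties of linear stochastic processes, *J. Appl. Probab.*, **11**, 401–408.

Chanda, K. C. (1983). Density estimation for linear processes, *Ann. Inst. Statist. Math.*, **35**, 439–446.

Francq, C. and Zakoïan, J.-M. (2010). *GARCH Models*, Wiley, Chichester.

Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences, *Theory Probab. Appl.*, **22**, 411–413.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Hallin, M. and Tran, L. T. (1996). Kernel density estimation for linear processes: asymptotic normality and optimal bandwidth derivation, *Ann. Inst. Statist. Math.*, **48**, 429–449.

Helson, H. and Sarason, D. (1967). Past and future, *Math. Scand.*, **21**, 5–16.

Huber, P. J. (1981). *Robust Statistics*, Wiley, New York.

Ibragimov, I. A. and Rozanov, Yu. A. (1978). *Gaussian Random Processes*, Springer, New York.

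Ibragimov, I. A. and Solev, V. N. (1969). A condition for the regularity of a Gaussian stationary process, *Soviet Math. Dokl.*, **10**, 371–375.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem, *Probab. Theory Related Fields*, **129**, 391–409.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average, *Sankhyā Ser. A*, **27**, 405–406.

Klartag, B. and Ordentlich, O. (2025). The strong data processing inequality under the heat flow, *IEEE Trans. Inform. Theory*, **71**.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.*, **5**, 204–208.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes, *Ann. Statist.*, **10**, 1195–1208.

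Lu, Z. (2001). Asymptotic normality of kernel density estimators under dependence, *Ann. Inst. Statist. Math.*, **53**, 447–468.

Meitz, M. and Saikkonen, P. (2008). Stability of nonlinear AR-GARCH models, *J. Time Ser. Anal.*, **29**, 453–475.

Mokkadem, A. (1988). Mixing properties of ARMA processes, *Stochastic Process. Appl.*, **29**, 309–315.

Peller, V. V. (2003). *Hankel Operators and Their Applications*, Springer, New York.

Pham, T. D. and Tran, L. T. (1985). Some mixing properties of time series models, *Stochastic Process. Appl.*, **19**, 297–303.

Robinson, P. M. (1983). Nonparametric estimators for time series, *J. Time Ser. Anal.*, **4**, 185–207.

Sarason, D. (1972). An addendum to "Past and future", *Math. Scand.*, **30**, 62–64.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself, *Ann. Math. Statist.*, **36**, 1107–1112.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **2**, 583–602.

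Withers, C. S. (1981). Conditions for linear processes to be strong-mixing, *Z. Wahrsch. Verw. Gebiete*, **57**, 477–480.
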